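\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\HXY}{H_{XY}}

\begin{document}

\title{Almost every untrained Ising reservoir with a suitably scaled field is a programmable quantum computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
We prove that a quantum system drawn at random, and never adjusted, can be programmed through its classical input alone. The system is the noiseless transverse-field Ising model on $N$ qubits. Its all-to-all couplings are drawn independently from any sub-Gaussian law of positive variance, and its uniform field lies between $N^{\alpha}$ and $N^{1/100}$ for a fixed $\alpha>0$. With probability tending to one, its evolution for a fixed time reproduces the output of every quantum circuit of size $N^c$, for some $c>0$, to inverse-polynomial error. The evolution is applied once, to a product state that depends on the couplings and carries the program, and is followed by a computational basis measurement. If the couplings have non-zero mean, as for a random graph, the field may be as large as $\mathcal{O}(\sqrt N)$ and the product state is computable in polynomial time. For mean zero, which includes the Sherrington--Kirkpatrick model, programming requires one circuit-independent calibration, which we prove to exist but do not find efficiently. It follows that polynomial-size classical surrogates for a constant fraction of these systems, valid on all product inputs, would imply $\mathsf{BQP}\subseteq\mathsf{P/poly}$.
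\end{abstract}

\maketitle

\section{Introduction}

Several approaches to quantum machine learning avoid training a quantum circuit at all. Quantum reservoirs \cite{FN}, extreme learning machines \cite{Mujal} and kitchen sinks \cite{Wilson} send classical data through a fixed quantum system and train only the classical parts of the model. The standard example is the Ising model with random all-to-all couplings in a transverse field \cite{FN}. These proposals presume that a system chosen without regard to any problem can nevertheless be computationally valuable.

Herbert \cite{Herbert} examined this presumption. He proved that, when classical cost is averaged over all computational effects, a Haar random resource is no better than any other with the same reach. He concluded that there is no \textit{a priori} reason to expect an untrained circuit to help, and that any advantage must come from a match between circuit and problem. Earlier results point the same way: measuring a Haar random state is no more useful for deciding a problem than tossing coins \cite{GFE,BMW}. Two questions remain. Almost all effects are intractable even for quantum computers, so what happens for those that are tractable? And Haar random unitaries cannot be built efficiently, so what happens for the random systems that can?

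This paper answers both questions for the Ising reservoir, when its field grows with the number of qubits $N$ at a rate within a stated polynomial range. Almost every such reservoir matches \textit{all} quantumly tractable problems at once. For every quantum circuit of size $N^c$ there is a constant classical string which, appended to the data, makes one run of the reservoir reproduce the output of that circuit. There are no control pulses, intermediate measurements, feedback or post-processing. Theorem~\ref{thm:main} in Section~\ref{sec:main} proves this for couplings of non-zero mean, and computes the string in polynomial time from the couplings. Theorem~\ref{thm:zero} in Section~\ref{sec:zero} proves that the string also exists for couplings of mean zero, in a narrower range of fields.

\subsection{Universality of designed and of random systems}

Carefully designed Hamiltonians can run a program stored in the initial state \cite{VC,NW,Impurity}. The transverse-field Ising model is universal if its couplings and site-dependent fields are chosen for the computation \cite{Zheng}, or if its couplings are designed and a uniform field is pulsed in time \cite{Werner}. Predicting a reservoir whose inputs modulate its generator is $\mathsf{BQP}$-hard in the worst case \cite{Xia}. All of these results concern specially constructed instances.

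Universality results for generic systems instead grant the user further quantum control. Almost any two-qubit gate is universal if one chooses where and when to apply it \cite{Lloyd95}, as is any entangling two-body Hamiltonian interleaved with local unitaries \cite{Dodd}. A random graph state yields any stabiliser state on $\Omega(\sqrt N)$ chosen qubits under local operations and classical communication \cite{Ascoli}. For random Hamiltonians left to evolve by themselves, output probabilities are known to be hard to compute to exponential precision \cite{Quek}, but this does not let the device solve a problem of one's choosing. To our knowledge, the uncontrolled evolution of a typical disordered Ising model has not previously been shown to be universal.

\subsection{Analogy with reprogramming a neural network}

A frozen neural network can be made to perform a new task by adding a fixed pattern to its input \cite{Elsayed}, and for certain tasks this has been proved for random networks \cite{Englert}. Borrowing a term from that field, we call our appended string a \textit{prompt}.

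It works as follows. The prompt puts nearly all of the qubits in a state where each feels a strong field from the others, and so stays frozen. Through the random couplings, the frozen qubits exert static fields on the few that remain, and the prompt can prescribe these fields. The fields in turn set the frequencies of the remaining qubits. Most of those are tuned off resonance, where each mediates a weak random interaction among a final group of data qubits. With the right frequencies, the mediated interactions cancel the native couplings of the data qubits and replace them by any couplings we choose.

\section{A structure for machine learning models with an untrained Ising reservoir as the resource}

\begin{defn}
Let $\nu$ be a sub-Gaussian law on $\mathbb{R}$ with mean $\mu$ and positive variance. The \textbf{Ising reservoir} with field $h$ and run time $t$ is the $N$-qubit unitary
\begin{equation}
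U=e^{-itH},\qquad H=\sum_{i<j}J_{ij}X_iX_j-h\sum_i Z_i ,
\end{equation}
where the $J_{ij}$ are independent with law $\nu$. We set $J_{ji}=J_{ij}$ and $J_{ii}=0$.
\end{defn}

Taking $\nu$ uniform on $\{0,1\}$ gives the Ising model on a uniformly random graph. A centred Gaussian gives the quantum Sherrington--Kirkpatrick model, and the uniform law on a symmetric interval gives the couplings of Ref.~\cite{FN}.

\begin{defn}
For a list of angles $\theta$, let $\ket{\theta}=\bigotimes_j\big(\cos\frac{\theta_j}{2}\ket0+\sin\frac{\theta_j}{2}\ket1\big)$. The model with \textbf{prompt} $\theta\in[0,2\pi)^{N-n_x}$ maps an input $x\in\{0,1\}^{n_x}$ to an output $y\in\{0,1\}^{n_y}$ by measuring the last $n_y$ qubits of $U\ket{x}\ket{\theta}$ in the computational basis.
\end{defn}

A circuit of size $q$ has at most $q$ qubits and at most $q$ one- and two-qubit gates. It takes a classical input, with its other qubits in $\ket0$, and designated qubits are measured at the end.

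\begin{defn}
A reservoir is \textbf{$q$-universal} if, for every circuit $Q$ of size $q$, there is a prompt such that for every input $x$ the outputs of the model and of $Q$ are within total variation distance $1/q$.
\end{defn}

\begin{remark}
\label{rem:model}
Each angle is needed only to $\mathcal{O}(\log N)$ bits. Preceding $U$ by fixed rotations controlled by these bits gives a resource circuit with binary input, as in Ref.~\cite{Herbert}. That paper allows classical pre-processing, but absorbs it into the resource. We count it as part of the trained classical model, where it consists of the $\mathcal{O}(N\log N)$ NOT gates that write the prompt.
\end{remark}

\section{Almost every reservoir with couplings of non-zero mean is universal in a range of fields}
\label{sec:main}

\subsection{Preliminaries}

Fix $\nu$ and constants $t,\alpha,\Gamma>0$, and suppose $N^\alpha\le h\le\Gamma\sqrt N$. In the proofs we rescale $H$ and $t$ so that $\nu$ has variance one, which changes $h$ only by a constant factor. Let $q=\lfloor N^c\rfloor$, where $c>0$ is small and is chosen last. We write $\poly(a)$ for a quantity of modulus or norm at most $Ca^{C'}$, where $C'$ is absolute and $C$ may depend on the fixed data. Norms are Euclidean or operator norms unless marked. ``With high probability'' means with probability $1-o(1)$ as $N\to\infty$. Running times count arithmetic operations, and square roots and angles are needed only to inverse-polynomial accuracy.

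With high probability every $|J_{ij}|\le\log N$. We use this throughout, and absorb logarithms into $\poly(q)$. Besides the Hoeffding and Bernstein inequalities, we need two standard facts. First, a symmetric $r\times r$ matrix with independent, centred, uniformly sub-Gaussian entries has norm $\mathcal{O}(\sqrt r)$, except with probability $\mathcal{O}(e^{-r})$ \cite{Vershynin}. The second is the Kolmogorov--Rogozin inequality \cite{Esseen}: if $Y_1,\dots,Y_r$ are independent, and each has probability at most $1-p$ in every interval of length $\lambda$, then
\begin{equation}
\label{eq:KR}
\sup_a\Pr\Big[\Big|a+\sum_j Y_j\Big|\le\delta\Big]=\mathcal{O}\Big(\frac{\delta}{\lambda\sqrt{pr}}\Big)\qquad(\delta\ge\lambda).
\end{equation}

All of our comparisons between dynamics use the following lemma.

\begin{lemma}
\label{lem:duhamel}
Let $H'$ and $H''$ be Hermitian, and let $V,\tilde V$ be linear maps from the space of $H''$ to that of $H'$. Then
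\begin{equation}
\|e^{-itH'}V-Ve^{-itH''}\|\le 2\|\tilde V-V\|+t\|H'\tilde V-\tilde VH''\| .
\end{equation}
\end{lemma}
\begin{proof}
Integrate the derivative of $e^{-i\tau H'}\tilde Ve^{-i(t-\tau)H''}$ over $0\le\tau\le t$, and then replace $\tilde V$ by $V$ at both ends.
\end{proof}

The second lemma solves random linear equations. Its rounding step is that of Beck and Fiala \cite{BF}.

\begin{lemma}
\label{lem:solve}
Let $w_1,\dots,w_r\in\mathbb{R}^d$ be independent and identically distributed, with $\mathbb{E}\,w_jw_j^T=I$ and coordinates of bounded fourth moment. With probability $1-\mathcal{O}(d^2/r)$, for every $\beta\in\mathbb{R}^d$ one can compute in polynomial time a solution of $\sum_j\zeta_jw_j=\beta$ with
\begin{equation}
|\zeta_j|\le 2\|w_j\|\|\beta\|/r .
\end{equation}
If all $|\zeta_j|\le1$, one can also compute $s\in\{\pm1\}^r$ with $\|\sum_js_jw_j-\beta\|_\infty\le d\max_j\|w_j\|_\infty$.
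\end{lemma}
\begin{proof}
Let $\Xi=r^{-1}\sum_jw_jw_j^T$. The expected squared Frobenius norm of $\Xi-I$ is $\mathcal{O}(d^2/r)$, so $\|\Xi^{-1}\|\le2$ with the stated probability. Take $\zeta_j=w_j^T\Xi^{-1}\beta/r$. While more than $d$ of the $\zeta_j$ lie in $(-1,1)$, the corresponding $w_j$ are linearly dependent, and we move $\zeta$ along the dependence until one more coordinate reaches $\pm1$. Finally, round the remaining coordinates to the nearest sign.
\end{proof}

It is enough to simulate one circuit. Let $Q_*$ be a universal circuit, which takes as input both $x$ and a description of a circuit $Q$ of size $q$, and reproduces the output of $Q$ to within $1/(2q)$ at the end of its output register. We take $Q_*$ to have $L$ gates and at most $L$ qubits, where $8q\le L\le\poly(q)$, and to use its input qubits only as controls. We also take gate $g$ to have the form
\begin{equation}
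\Pi_{g0}\otimes T_{g0}+\Pi_{g1}\otimes T_{g1},
\end{equation}
where $\Pi_{ge}=\ket e\bra e$ acts on a control qubit and $T_{ge}$ is a real symmetric orthogonal matrix on a target qubit. This loses nothing: one extra qubit, distinguishing real from imaginary parts, reduces any circuit to CNOT gates and real rotations with at most one control \cite{RG}, and a rotation is a product of two reflections.

\subsection{From a circuit to an $XY$ Hamiltonian}

Call $\ket1$ an excitation, and put $\sigma^+=\ket1\bra0$, $\sigma^-=\ket0\bra1$ and $\hat n=\sigma^+\sigma^-$. For a real matrix $K$, let
\begin{equation}
\HXY(K)=\sum_{i,j}K_{ij}\sigma_i^+\sigma_j^- .
\end{equation}
Such Hamiltonians are known to be universal simulators \cite{CMP}. We need a version with basis state inputs and a prescribed time, and so give a proof. It uses Feynman's clock and switch \cite{Feynman,Nagaj} with the weights of Peres \cite{Peres}.

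\begin{lemma}
\label{lem:xy}
One can compute in polynomial time an integer $n$ with $L\le n\le\poly(L)$, a real symmetric $n\times n$ matrix $K$ with $|K_{ij}|\le n$, and a string $z$, such that the following holds. For each input $x$ of $Q_*$, measuring fixed sites of $e^{-it\HXY(K)}\ket{x,z}$ gives the output of $Q_*$ to within $1/L$ in total variation distance.
\end{lemma}
\begin{proof}
\textit{The clock.} Give each input bit one site. Give every other qubit two sites $j_0,j_1$, storing $\ket e$ as one excitation on $j_e$, so that measuring $j_1$ measures the qubit. Add clock sites $u_0,\dots,u_L$ and $u'_{ge},u''_{ge}$, which share one excitation. Write $\tau(i,j)=\sigma_i^+\sigma_j^-+\sigma_j^+\sigma_i^-$. Then $\Pi_{ge}$ is represented by some $\hat n_j$ or $1-\hat n_j$, and $T_{ge}$ by a real combination of $1$, $\hat n_{j_1}$ and $\tau(j_0,j_1)$. With $\lambda_r=\frac{\pi}{2t}\sqrt{r(3L+1-r)}$, set
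\begin{equation}
H_1=\sum_{g,e}\Big(\lambda_{3g-2}\,\tau(u_{g-1},u'_{ge})\Pi_{ge}+\lambda_{3g-1}\,\tau(u'_{ge},u''_{ge})T_{ge}+\lambda_{3g}\,\tau(u''_{ge},u_g)\Pi_{ge}\Big).
\end{equation}
Let $\psi_g$ be the state of the circuit after $g$ gates, and define the orthonormal vectors
\begin{equation}
\phi_{3g}=\ket{u_g}\psi_g,\qquad\phi_{3g-2}=\sum_e\ket{u'_{ge}}\Pi_{ge}\psi_{g-1},\qquad\phi_{3g-1}=\sum_e\ket{u''_{ge}}\Pi_{ge}\psi_g .
\end{equation}
They satisfy $H_1\phi_r=\lambda_r\phi_{r-1}+\lambda_{r+1}\phi_{r+1}$. On their span, $tH_1$ is therefore $\pi$ times the $x$ component of a spin $3L/2$. Hence $e^{-itH_1}\phi_0=\phi_{3L}$ up to a phase.

\textit{Quartic terms.} For a real vector $v$, let $\ell(v)=\sum_iv_i\sigma_i^-$ and $\Phi(v)=(\ell(v)^\dagger)^2\ell(v)^2$. In the polynomial $\Phi(v)$, the coefficient of $v_uv_{u'}v_j^2$ is $4\tau(u,u')\hat n_j$. The coefficient of $v_uv_{u'}v_{j_0}v_{j_1}$ is
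\begin{equation}
4\tau(u,u')\tau(j_0,j_1)+4\big(\sigma_u^+\sigma_{u'}^+\sigma_{j_0}^-\sigma_{j_1}^-+\text{h.c.}\big),
\end{equation}
and the bracket annihilates every $\phi_r$ when $u,u'$ are clock sites. By interpolation, each coefficient is a fixed real combination of $\mathcal{O}(1)$ values of $\Phi$. So $H_1$ agrees on the $\phi_r$ with an operator
\begin{equation}
H_2=\HXY(K_0)+\sum_a\kappa_a\Phi(v_a),
\end{equation}
with $\mathcal{O}(L)$ terms and coefficients $\poly(L)$. Rescaling the $v_a$, we arrange that $\kappa_a\in\{1,-2\}$, so that $|\kappa_a+\kappa_{a'}|\ge1$.

\textit{Removing the quartic terms.} Add a site for each $a$, put $\ell_a=\ell(v_a)$, and define
\begin{equation}
H_\epsilon=\epsilon^{-4}\sum_a\kappa_a(\sigma_a^++\epsilon\ell_a^\dagger)(\sigma_a^-+\epsilon\ell_a).
\end{equation}
Then $\HXY(K_0)+H_\epsilon=\HXY(K)$ for a real symmetric $K$. Let $V$ append the new sites in $\ket0$, and let $V_1=\prod_a(1-\epsilon\sigma_a^+\ell_a)V$. The factors commute, and $(\sigma_a^-+\epsilon\ell_a)V_1=-\epsilon^2\sigma_a^+\ell_a^2V_1$. It follows that
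\begin{equation}
H_\epsilon V_1=-\epsilon^{-1}\sum_a\kappa_a\sigma_a^+\ell_a^\dagger\ell_a^2V_1 .
\end{equation}
Adding $R_3=\epsilon^3\sum_a\sigma_a^+\ell_a^\dagger\ell_a^2V$ cancels the term of order $\epsilon^{-1}$. For small enough inverse-polynomial $\epsilon$, expansion gives
\begin{equation}
H_\epsilon(V_1+R_3)=V\sum_a\kappa_a\Phi(v_a)+\sum_{a\ne a'}\sigma_a^+\sigma_{a'}^+O_{aa'}V+\epsilon\,\poly(L),
\end{equation}
where $O_{aa'}=\kappa_a\ell_a^\dagger\ell_a^2\ell_{a'}+\kappa_{a'}\ell_{a'}\ell_a^\dagger\ell_a^2$. The second sum is cancelled, up to $\epsilon\,\poly(L)$, by adding
\begin{equation}
R_4=-\epsilon^4\sum_{a\ne a'}(\kappa_a+\kappa_{a'})^{-1}\sigma_a^+\sigma_{a'}^+O_{aa'}V .
\end{equation}
For $\tilde V=V_1+R_3+R_4$, both $\tilde V-V$ and $\HXY(K)\tilde V-\tilde VH_2$ thus have norm $\epsilon\,\poly(L)$. Apply Lemma~\ref{lem:duhamel} with $1/\epsilon$ a large polynomial in $L$, and pad with uncoupled sites until $n\ge\max|K_{ij}|$.
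\end{proof}

\subsection{From random couplings to chosen couplings}

Before $J$ is drawn, divide the reservoir into a set $D$ of $n$ \textit{data} qubits, a set of $M$ \textit{mediators}, and a set $S$ of \textit{spectators}. Identify $D$ with the sites of Lemma~\ref{lem:xy}, placing the input sites first and the output sites last in the reservoir. The data qubits and mediators form the \textit{active} set $A$, of size $k=n+M$. Submatrices are written $J_{AA}$, $J_{AS}$ and so on.

Mediator qubits are a standard tool \cite{OT}, but normally each is wired to a few chosen qubits. Here every mediator is coupled to all other qubits as strongly as the data qubits are to each other, and only its frequency can be chosen.

\begin{lemma}
\label{lem:med}
Let $M$ be a sufficiently large fixed power of $n$, and let $V$ append the mediators in $\ket0$. With high probability one can compute from $J_{AA}$, in polynomial time, a real diagonal matrix $\Delta$ with entries $|\Delta_i|\le k^2$ such that
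\begin{equation}
\|e^{-it\HXY(J_{AA}+\Delta)}V-Ve^{-it\HXY(K)}\|\le 1/n .
\end{equation}
\end{lemma}
\begin{proof}
Index mediators by $a$ and data qubits by $i,j$. Let $B=(J_{ai})$ and $C=(J_{aa'})$. In this proof, $\approx$ denotes equality up to $\poly(n)M^{-1/2}$ in norm.

\textit{Choosing the frequencies.} The random variables $1$, $B_{ai}-\mu$ and $(B_{ai}-\mu)(B_{aj}-\mu)$, for $i<j$, are orthonormal. Using them as the coordinates of $w_a$, Lemma~\ref{lem:solve} gives numbers $|\chi_a|\le\poly(n)/M$ with
\begin{equation}
\label{eq:chi}
\sum_a\chi_a=0,\qquad\sum_a\chi_aB_{ai}=0,\qquad\sum_a\chi_aB_{ai}B_{aj}=J_{ij}-K_{ij}\quad(i<j).
\end{equation}
The centring has dropped out because the first two right-hand sides vanish. Let $\chi'_a=\chi_a$ if $|\chi_a|\ge M^{-2}$, and $\chi'_a=M^{-2}$ otherwise. Regard $\chi$ and $\chi'$ as diagonal matrices, and set
\begin{equation}
\Delta_a=1/\chi'_a,\qquad\Delta_i=K_{ii}+(B^T\chi B)_{ii}.
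\end{equation}
These are at most $M^2$ in modulus. Denote the two blocks by $\Delta^{\rm med}$ and $\Delta^{\rm data}$.

\textit{One excitation.} Let $\mathbf 1$ be the all-ones vector, and split $C\chi=P+E$ with $P=\mu\mathbf 1\mathbf 1^T\chi$. Then $\|P\|\le\poly(n)$, and $E\approx0$ because $\|C-\mu\mathbf 1\mathbf 1^T\|=\mathcal{O}(\sqrt M)$. By (\ref{eq:chi}), $P^2=0$ and $PB=0$. Since $\|B\|\le\poly(n)\sqrt M$, both $C\chi B=EB$ and $(C\chi)^2B$ have norm $\poly(n)$, while
\begin{equation}
(C\chi)^3B=(PE+EP+E^2)EB\approx0 .
\end{equation}
Put $Y=B-C\chi B+(C\chi)^2B$ and $F=-\chi'Y$. We have $\|Y-B\|\le\poly(n)$, and hence $|F_{ai}|\le\poly(n)/M$. Using $\|\chi-\chi'\|\le2M^{-2}$ and $\|C\|=\mathcal{O}(M)$, we obtain
\begin{align}
B+(C+\Delta^{\rm med})F&=-(C\chi)^3B+C(\chi-\chi')Y\approx0,\label{eq:one1}\\
J_{DD}+\Delta^{\rm data}+B^TF&\approx J_{DD}+\Delta^{\rm data}-B^T\chi B=K.\label{eq:one2}
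\end{align}

\textit{Many excitations.} For an $M\times n$ matrix such as $F$, write $F_a=\sum_iF_{ai}\sigma_i^-$. Define
\begin{equation}
\tilde V=\prod_a(1+\sigma_a^+F_a)V=\exp\Big(\sum_a\sigma_a^+F_a\Big)V .
\end{equation}
All states that occur below have at most $n$ excitations. On such states, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:raise}
\Big\|\sum_av_a\sigma_a^+\Big\|\le\sqrt{n+1}\,\|v\| .
\end{equation}
Applying this to each column of $F$ shows that $\tilde V\approx V$. Next, $\sigma_a^-\tilde V=(F_a-\sigma_a^+F_a^2)\tilde V$. Together with $(\sigma_a^+)^2=0$, this yields the exact identity
\begin{align}
\HXY(J_{AA}+\Delta)\tilde V={}&\HXY(J_{DD}+\Delta^{\rm data}+B^TF)\tilde V+\sum_a\sigma_a^+\big(B+(C+\Delta^{\rm med})F\big)_a\tilde V\nonumber\\
&-\sum_a\Big(B_a^\dagger+\sum_{a'}C_{a'a}\sigma_{a'}^+\Big)\sigma_a^+F_a^2\tilde V .
\end{align}
The first term is $\approx\tilde V\HXY(K)$, by (\ref{eq:one2}) and $\tilde V\approx V$. The second is $\approx0$, by (\ref{eq:one1}) and (\ref{eq:raise}). The third has $M$ summands, each of norm at most $\poly(n)\sqrt M/M^2$ by (\ref{eq:raise}), so it too is $\approx0$. Lemma~\ref{lem:duhamel} completes the proof.
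\end{proof}

The frequencies can be set by static longitudinal fields. Define
\begin{equation}
H_A(b)=\sum_{i<j\in A}J_{ij}X_iX_j+\sum_{i\in A}(b_iX_i-hZ_i),\qquad b_i^*=\sqrt{h(\Delta_i+k^2)} .
\end{equation}
The next lemma tolerates field errors much larger than a single coupling. This is what allows discrete laws $\nu$.

\begin{lemma}
\label{lem:rwa}
Suppose $|b_i-b_i^*|\le\poly(k)$ for all $i\in A$. On any computational basis state, $e^{-itH_A(b)}$ and $e^{-it\HXY(J_{AA}+\Delta)}$ agree up to a phase and an error of norm $\poly(k)h^{-1/2}$.
\end{lemma}
\begin{proof}
Here $\approx$ denotes equality up to $\poly(k)h^{-1/2}$. A product $O\approx I$ of single-qubit rotations takes each $b_iX_i-hZ_i$ to $-\sqrt{h^2+b_i^2}\,Z_i$, and $2\sqrt{h^2+b_i^2}\approx\omega+\Delta_i$ with $\omega=2h+k^2$. Let $\hat N=\sum_i\hat n_i$ and $P=\sum_{i<j}J_{ij}\sigma_i^+\sigma_j^+$. Up to an additive constant,
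\begin{equation}
O^\dagger H_A(b)O\approx H''+P+P^\dagger,\qquad H''=\omega\hat N+\HXY(J_{AA}+\Delta).
\end{equation}
The map $\tilde V=I-(P-P^\dagger)/(2\omega)$ satisfies $\tilde V\approx I$ and $[\omega\hat N,\tilde V]=-P-P^\dagger$. Hence $(H''+P+P^\dagger)\tilde V\approx\tilde VH''$, and Lemma~\ref{lem:duhamel} applies with $V=I$. Finally, $\hat N$ commutes with $\HXY$, and contributes only a phase on a basis state.
\end{proof}

\subsection{From a prompt to local fields}

The reservoir has no longitudinal fields of its own, so the spectators must supply them. For a configuration $s\in\{\pm1\}^S$, let $f_j=\sum_{l\in S}J_{jl}s_l$ for $j\in S$. To stay frozen, the spectators should be unable to flip singly, and rarely able to flip in pairs.

\begin{defn}
A configuration $s$ is \textbf{$G$-quiet} if $|f_j|\ge G$ for every $j\in S$, and at most $N^{23/12}$ pairs satisfy $\big||f_j|-|f_l|\big|<N^{3/10}$. We call these pairs resonant.
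\end{defn}

Let $\Omega_j$ be the real unit eigenvector of $f_jX_j-hZ_j$ in which $X_j$ has mean $m_j$, and define the fields $b_i$, where
\begin{equation}
\label{eq:fields}
m_j=\frac{s_j|f_j|}{\sqrt{f_j^2+h^2}},\qquad b_i=\sum_{j\in S}J_{ij}m_j\quad(i\in A).
\end{equation}
The state $\Omega=\bigotimes_j\Omega_j$ is an allowed prompt for the spectators. Put $\vartheta=h/G$ and $\eta=\vartheta\sqrt N$. If $s$ is $G$-quiet, then $|m_j-s_j|\le1-m_j^2\le\vartheta^2$, and so
\begin{equation}
\label{eq:dress}
\Big|\sum_{j\in S}J_{ij}(m_j-s_j)\Big|\le k\eta^2\qquad\text{for every qubit }i.
\end{equation}

\begin{lemma}
\label{lem:freeze}
Let $s$ be $G$-quiet with $G\ge\max(h,N^{3/10})$, and let $V\psi=\psi\otimes\Omega$. For some real $E_0$,
\begin{equation}
\label{eq:freeze}
\|e^{-it(H-E_0)}V-Ve^{-itH_A(b)}\|\le\poly(k)\Big(\frac{\eta^2}{N^{1/24}}+\frac{(1+\eta)^6}{N^{3/10}}+\frac{(1+\eta)^3\|H_A(b)\|}{G}\Big).
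\end{equation}
\end{lemma}
\begin{proof}
Say that spectator $j$ is flipped when it is in the other eigenvector of $f_jX_j-hZ_j$. Flipping changes the eigenvalue by $\omega_j=\pm2\sqrt{f_j^2+h^2}$. Write $\ket T$ for the state in which the set $T$ is flipped, and define $H_0\ket T=\sum_{j\in T}\omega_j\ket T$. In this basis,
\begin{equation}
\xi_j:=X_j-m_j=\begin{pmatrix}0&\gamma_j\\ \gamma_j&-2m_j\end{pmatrix},\qquad|\gamma_j|\le\vartheta .
\end{equation}
Substituting $X_j=m_j+\xi_j$ gives $H=E_0+H_A(b)+H_0+W$, where
\begin{equation}
W=\sum_{j\in S}O_j\xi_j+\sum_{j<l\in S}J_{jl}\xi_j\xi_l,\qquad O_j=\sum_{i\in A}J_{ij}X_i+\sum_{l\in S}J_{jl}(m_l-s_l).
\end{equation}
By (\ref{eq:dress}), $\|O_j\|\le\poly(k)(1+\eta^2)$.

We first bound $W$ on states with at most two flips. Suppose $T'$ is obtained from $T$ by adding $u$ elements and removing $v$. For $u+v=0,1,2$, the operator $\bra{T'}W\ket T$ has norm at most $\poly(k)$ times $1+\eta^2$, $(1+\eta^2)\vartheta$ and $\vartheta^2$ respectively, and for $u+v>2$ it vanishes. For fixed $(u,v)$, each $T$ is joined to $\mathcal{O}(N^u)$ sets $T'$, and each $T'$ to $\mathcal{O}(N^v)$ sets $T$. By the Schur test, this part of $W$ has norm at most $\mathcal{O}(N^{(u+v)/2})$ times its largest entry. So $W$ has norm at most $\poly(k)(1+\eta)^3$ on these states.

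Now $WV\psi=\sum_j\gamma_jO_j\psi\otimes\ket j+\sum_{j<l}J_{jl}\gamma_j\gamma_l\,\psi\otimes\ket{jl}$. Since every $|f_j|\ge h$, a non-resonant pair has $|\omega_j+\omega_l|\ge\big||f_j|-|f_l|\big|\ge N^{3/10}$. Set $\tilde V=V+R_1+R_2$, where
\begin{equation}
R_1\psi=-\sum_j\frac{\gamma_j}{\omega_j}O_j\psi\otimes\ket j,\qquad R_2\psi=-\sum_{\text{non-resonant }j<l}\frac{J_{jl}\gamma_j\gamma_l}{\omega_j+\omega_l}\,\psi\otimes\ket{jl}.
\end{equation}
The summands are orthogonal, so $\|R_1\|\le\poly(k)(1+\eta)^3/G$ and $\|R_2\|\le k\eta^2N^{-3/10}$. The maps $V$ and $R_2$ commute with $H_A(b)$, and therefore
\begin{equation}
(H-E_0)\tilde V-\tilde VH_A(b)=\big(WV+H_0(R_1+R_2)\big)+W(R_1+R_2)+\big(H_A(b)R_1-R_1H_A(b)\big).
\end{equation}
Only the resonant pairs survive in the first bracket, whose norm is thus at most $k\vartheta^2N^{23/24}=k\eta^2N^{-1/24}$. The other two terms, and $\|\tilde V-V\|$, are covered by the last two terms of (\ref{eq:freeze}). Apply Lemma~\ref{lem:duhamel}.
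\end{proof}

\subsection{Main result: the universality theorem}

The preceding lemmas reduce universality to a classical question about $J$.

\begin{lemma}
\label{lem:criterion}
Suppose that the conclusion of Lemma~\ref{lem:med} holds. Suppose also that $s$ satisfies the hypotheses of Lemma~\ref{lem:freeze}, that $|b_i-b_i^*|\le\poly(k)$ for all $i\in A$, and that the bound (\ref{eq:freeze}) is at most $\poly(k)N^{-1/600}$. If $c=c(\alpha)$ is small enough and $N$ is large, then the reservoir is $q$-universal, with prompts computable in polynomial time from $J$, $s$ and $Q$.
\end{lemma}
\begin{proof}
The prompt consists of the description of $Q$, zeros on unused input sites, the string $z$ of Lemma~\ref{lem:xy}, zeros on the mediators, and $\Omega$ on the spectators. As $k=\poly(q)$, every $\poly(k)$ is $N^{\mathcal{O}(c)}$. For small $c$, Lemmas~\ref{lem:freeze}, \ref{lem:rwa} and \ref{lem:med} thus each change the final state by at most $1/L$, up to a phase, and hence change the output law by at most $1/L$. With Lemma~\ref{lem:xy} and the error of $Q_*$, the total is at most $4/L+1/(2q)\le1/q$.
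\end{proof}

\begin{thm}
\label{thm:main}
Let $\nu$ be sub-Gaussian with positive variance and non-zero mean, fix $t,\alpha,\Gamma>0$, and let $N^\alpha\le h\le\Gamma\sqrt N$. There is $c=c(\alpha)>0$ such that, with probability $1-o(1)$, the Ising reservoir is $\lfloor N^c\rfloor$-universal. The prompt for a circuit $Q$ is computable from $J$ and $Q$ in deterministic polynomial time.
\end{thm}
\begin{proof}
Let $\bar s=N/k^3$. Apply Lemma~\ref{lem:solve} to
\begin{equation}
w_j=\big(1,(J_{ij}-\mu)_{i\in A}\big)\quad(j\in S),\qquad\beta=\big(\bar s,(b_i^*-\mu\bar s)_{i\in A}\big).
\end{equation}
For small $c$ and large $N$ we have $b_i^*\le\bar s$, $\|\beta\|\le k\bar s$ and $\|w_j\|\le k$, so $|\zeta_j|\le4/k\le1$. We obtain $s$ with
\begin{equation}
\label{eq:steer}
\sum_js_j=\bar s+\mathcal{O}(k^2),\qquad\sum_jJ_{ij}s_j=b_i^*+\mathcal{O}(k^2)\quad(i\in A).
\end{equation}
This $s$ depends only on $J_{AA}$ and $J_{AS}$, and so is independent of $J_{SS}$. With high probability, every $f_j=\mu\bar s+\mathcal{O}(\sqrt N\log N)$. The $f_j$ then share a sign and have modulus at least $G=|\mu|\bar s/2$. By (\ref{eq:KR}), a given pair has $|f_j-f_l|<N^{3/10}$ with probability $\mathcal{O}(N^{-1/5})$. By Markov's inequality, $s$ is $G$-quiet with high probability.

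Here $\eta=\mathcal{O}(k^3)$, so (\ref{eq:dress}) and (\ref{eq:steer}) give $|b_i-b_i^*|\le\poly(k)$. Also $\|H_A(b)\|/G\le\poly(k)N^{-1/2}$. The bound (\ref{eq:freeze}) is therefore at most $\poly(k)N^{-1/24}$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{remark}
The endpoint $h=\Gamma\sqrt N$ is the usual spin-glass scale: dividing $H$ by $\sqrt N$ gives a constant field and couplings with variance of order $1/N$. If $h\le N^{1/2-\alpha}$, then $\Omega$ is within $\eta\le\poly(k)N^{-\alpha}$ of a product of $X$ eigenstates. The prompt then needs only the four states $\ket0,\ket1,\ket+,\ket-$.
\end{remark}

\section{Universality persists for couplings of mean zero at smaller fields}
\label{sec:zero}

In Theorem~\ref{thm:main}, a small net magnetisation froze all of the spectators at once. When $\mu=0$ this is not possible, and a typical configuration leaves many spectators with almost no field. We show that quiet configurations nevertheless exist.

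\subsection{Configurations with no small local field}

Local optima with all fields of order $\sqrt N$ were obtained for $\pm1$ couplings by Minzer, Sah and Sawhney \cite{MSS}, through a computer-assisted argument. We need less, but for general $\nu$. Our proof adds one constraint at a time, in the spirit of Talagrand's treatment of the perceptron \cite{Talagrand}. Because $J$ is symmetric, the last rows have almost no unrevealed entries, and we restore some by resampling.

\begin{lemma}
\label{lem:quiet}
Let $\mu=0$ and $G=N^{0.49}$. With high probability there is a configuration $s^\circ$, depending only on $J_{SS}$, whose fields satisfy $|f_j^\circ|\ge2G$ for all $j\in S$, with at most $N^{1.91}$ pairs satisfying $\big||f_j^\circ|-|f_l^\circ|\big|<3N^{0.3}$.
\end{lemma}
\begin{proof}
Fix $\lambda>0$ such that $\nu$ gives probability at most $1-\lambda$ to each interval of length $\lambda$.

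\textit{One constraint.} Let $I$ be a set of at least $N^{0.99}$ coordinates of a discrete cube. Let $\mathcal{S}$ be a subset of the cube of density $e^{-o(|I|)}$, and let $a$ be any real function on $\mathcal{S}$. Let $(Y_l)_{l\in I}$ be independent, each with probability at most $1-\lambda p$ in every interval of length $\lambda$. Put $\kappa=G/\sqrt{p|I|}$, and say that $s$ fails if $|a(s)+\sum_{l\in I}Y_ls_l|<4G$. We claim that, except with probability $\mathcal{O}(N^{-3})$, at most a fraction $N^{0.001}\kappa$ of $\mathcal{S}$ fails.

Draw $u=3000$ independent uniform elements of $\mathcal{S}$, and classify the coordinates in $I$ by their sign patterns in $\{\pm1\}^u$. For draws from the whole cube, every class has size at least $2^{-u-1}|I|$, except with probability $e^{-\Omega(|I|)}$. The same holds for draws from $\mathcal{S}$, since probabilities increase by at most $e^{o(|I|)}$. Fix such draws. The sums of the $Y_l$ over the classes are independent, and by (\ref{eq:KR}) each lies in a given interval of length $\mathcal{O}(G)$ with probability $\mathcal{O}(\kappa)$. Choose $u$ linearly independent patterns and condition on the other class sums. If all $u$ draws fail, each of the $u$ chosen sums lies in a prescribed interval of length $\mathcal{O}(G)$. So the $u$th moment of the failing fraction is $\mathcal{O}(\kappa^u)$, and Markov's inequality proves the claim.

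\textit{Most rows.} Order $S$, let $S_2$ be its last $\lfloor N^{0.995}\rfloor$ elements, and let $S_1$ be the rest. Let $J'$ have the law of $J_{SS}$, and start with $\mathcal{S}=\{\pm1\}^S$. For each $j\in S_1$ in turn, reveal $J'_{jl}$ for $l>j$, and discard every $s$ with
\begin{equation}
\Big|\sum_{l\in S}J'_{jl}s_l\Big|<4G\qquad\text{or}\qquad\Big|\sum_{l\in S_2}J'_{jl}s_l\Big|>\sqrt N .
\end{equation}
The claim, with $I=\{l>j\}$ and $p=1$, bounds the loss from the first condition. The second has probability $\exp(-\Omega(N^{0.005}))$ for each $s$, and so removes a fraction at most $1/N$, except with probability $\mathcal{O}(N^{-3})$. The discarded fractions are each $o(1)$, and they sum to $\mathcal{O}(N^{0.001}G\sqrt N)=\mathcal{O}(N^{0.991})$. Inductively, the density stays above $\exp(-\mathcal{O}(N^{0.991}))=e^{-o(|S_2|)}$, as the claim requires.

\textit{The last rows.} Fix $s$ on $S_2$ to its most common value in $\mathcal{S}$. The surviving configurations have no smaller a density in $\{\pm1\}^{S_1}$. Form $J_{SS}$ from $J'$ by resampling each coupling between $S_1$ and $S_2$ independently with probability $p=N^{-0.0175}$. The result has the correct law. Condition on $J'$.

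For $j\in S_1$, resampling changes the field by the same amount for all surviving $s$. This change has mean at most $p\sqrt N=o(G)$ in modulus. By Bernstein's inequality, with high probability all such changes are within $\sqrt{p|S_2|}\log^2N=o(G)$ of their means. These fields therefore remain at least $3G$ in modulus.

For each $j\in S_2$ in turn, reveal its resampled row and discard every $s$ with $|f_j|<4G$. The claim applies with $I=S_1$ and the present $p$, and bounds the discarded fraction by $\mathcal{O}(N^{0.001-0.00125})\le1/2$. In total the density falls by a factor of at most $2^{|S_2|}$, so it stays $e^{-o(N)}$ throughout. Some configuration survives, and it has every $|f_j|\ge3G$.

\textit{Pairs.} Flip each sign of this configuration independently with probability $N^{-0.2}$. With high probability, every field becomes $(1-2N^{-0.2})f_j+\mathcal{O}(N^{0.41})$, which has modulus at least $2G$. Also with high probability, for every $j\ne l$ and either sign, $\Omega(N)$ of the numbers $|J_{ji}\pm J_{li}|$, $i\in S$, exceed a positive constant. By (\ref{eq:KR}), applied to the flips, the new fields satisfy $|f_j\pm f_l|<3N^{0.3}$ with probability $\mathcal{O}(N^{-0.1})$. Markov's inequality gives the bound on pairs. Let $s^\circ$ be the lexicographically first configuration with both properties.
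\end{proof}

\begin{thm}
\label{thm:zero}
Let $\nu$ be sub-Gaussian with positive variance and mean zero, fix $t,\alpha>0$, and let $N^\alpha\le h\le N^{1/100}$. There is $c=c(\alpha)>0$ such that, with probability $1-o(1)$, the Ising reservoir is $\lfloor N^c\rfloor$-universal. The prompt for $Q$ is computable in polynomial time from $J$, $Q$ and a calibration string of at most $N$ bits that does not depend on $Q$.
\end{thm}
\begin{proof}
Take $G$ and $s^\circ$ from Lemma~\ref{lem:quiet}. After a global change of sign, $S^+=\{j:s^\circ_j=1\}$ contains at least half of $S$. Let $P$ be a uniformly random ordered list of $\lfloor N^{0.55}\rfloor$ distinct elements of $S^+$. Put $w_j=(J_{ij})_{i\in A}$ and $\beta=b^*-\sum_{j\in S\setminus P}s^\circ_jw_j$. Since $s^\circ$ is independent of $J_{AS}$, with high probability $\|\beta\|\le\poly(k)\sqrt N$. For small $c$, Lemma~\ref{lem:solve} applied to $(w_j)_{j\in P}$ then gives a configuration $s$, equal to $s^\circ$ outside $P$, with
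\begin{equation}
\label{eq:steer0}
\sum_jJ_{ij}s_j=b_i^*+\mathcal{O}(k^2)\qquad(i\in A).
\end{equation}

We check that $s$ is quiet. Given $J_{SS}$, the law of the data passed to Lemma~\ref{lem:solve} does not depend on $P$. So the set of changed signs, given its size, is a uniformly random subset of $S^+$. We have $2\sum_{l\in S^+}J_{jl}=f_j^\circ+\sum_{l\in S}J_{jl}=f_j^\circ+\mathcal{O}(\sqrt N\log N)$. Hoeffding's inequality for sampling without replacement now shows that, with high probability,
\begin{equation}
\label{eq:move}
|f_j-f_j^\circ|\le N^{0.28}+\mathcal{O}(N^{-0.45})|f_j^\circ|\qquad\text{for all }j\in S.
\end{equation}
In particular every $|f_j|\ge G$. As $\|J_{SS}\|=\mathcal{O}(\sqrt N)$, we have $\sum_j(f_j^\circ)^2=\mathcal{O}(N^2)$. Hence all but $\mathcal{O}(N^{0.6})$ of the fields satisfy $|f_j^\circ|\le N^{0.7}$, and these move by less than $N^{0.3}$. There are therefore at most $N^{1.91}+\mathcal{O}(N^{1.6})\le N^{23/12}$ resonant pairs, and $s$ is $G$-quiet.

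Here $\eta=\mathcal{O}(N^{1/50})$, so we need a better bound than (\ref{eq:dress}) on the fields $b_i$. Write $s_j-m_j=s_j\varphi(f_j)$, where $\varphi(f)=1-|f|/\sqrt{f^2+h^2}$. For $|f|\ge G$, both $\varphi(f)$ and $|f\varphi'(f)|$ are at most $\vartheta^2$. By independence, with high probability
\begin{equation}
\sum_jJ_{ij}s_j^\circ\varphi(f_j^\circ)=\mathcal{O}(\vartheta^2\sqrt N\log N)=o(1)\qquad(i\in A).
\end{equation}
Replacing $s^\circ$ by $s$ changes this sum by $\mathcal{O}(\vartheta^2N^{0.55}\log N)=o(1)$. By (\ref{eq:move}), each field changes by a relative amount $\mathcal{O}(N^{-0.2})$, so replacing $f^\circ$ by $f$ changes the sum by $\mathcal{O}(\eta^2N^{-0.2}\log N)=o(1)$. With (\ref{eq:steer0}), this gives $b_i=b_i^*+\mathcal{O}(k^2)$.

Finally, $\|H_A(b)\|\le\poly(k)h$, and the three terms of (\ref{eq:freeze}) are at most $\poly(k)$ times $N^{-1/600}$, $N^{-0.18}$ and $N^{-0.42}$. Lemma~\ref{lem:criterion} applies, with $s$ as the calibration string.
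\end{proof}

\subsection{Consequences for the value of an untrained resource}

In the following corollaries, $\nu$, $t$ and $h$ are as in either Theorem~\ref{thm:main} or Theorem~\ref{thm:zero}. The first determines the computational reach of the resource for decision problems.

\begin{corollary}
A language is in $\mathsf{BQP/poly}$ if and only if, for some polynomial choice of $N$, it is decided with bounded error, for a $1-o(1)$ fraction of reservoirs, by polynomial-size classical circuits that depend on $J$ and call the reservoir. One call suffices, with no classical computation other than writing the prompt.
\end{corollary}
\begin{proof}
A language in $\mathsf{BQP/poly}$ has quantum circuits of polynomial size. Choose $N$ so that $\lfloor N^c\rfloor$ exceeds that size, and apply the relevant theorem with Remark~\ref{rem:model}. Conversely, fix for each input length one successful $J$ with entries at most $\log N$. Each call to $U$ can be approximated by a quantum circuit of polynomial size \cite{Lloyd96}.
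\end{proof}

The second concerns the bare reservoir, with no trained layer before it.

\begin{corollary}
Consider estimating $\bra\theta U^\dagger Z_NU\ket\theta$ to within $1/2$, for every $\theta\in[0,2\pi)^N$ given to $\mathcal{O}(\log N)$ bits per angle.
\begin{enumerate}
\item[(i)] Suppose that, for all large $N$ and with probability bounded away from zero over $J$, a classical circuit of fixed polynomial size does this. The circuit may depend arbitrarily on $J$. Then $\mathsf{BQP}\subseteq\mathsf{P/poly}$.
\item[(ii)] Let $J$ be the adjacency matrix of a graph, $t=1$ and $h=\lfloor\sqrt N\rfloor$. If a bounded-error polynomial-time classical algorithm does this for three quarters of all graphs on $N$ vertices, for all large $N$, then $\mathsf{BQP}=\mathsf{BPP}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Amplify a $\mathsf{BQP}$ circuit to error $1/100$. With its prompt on a universal reservoir, the expectation is above $0.9$ or below $-0.9$ according to the answer. For (i), some $J$ is both universal and has the assumed circuit, and we hard-wire the prompt. For (ii), draw a random graph, compute the prompt by Theorem~\ref{thm:main}, and take the median of repeated estimates. The answer is correct with probability at least $3/4-o(1)$.
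\end{proof}

\section{Discussion}

These results are consistent with the theorems of Ref.~\cite{Herbert}. Effects with small quantum circuits are a vanishing fraction of all effects, so an average over all effects does not detect them. The results do limit the conclusion drawn from those theorems. For the reservoirs studied here there is a problem-independent guarantee: on any task with classical input and output, a model with a trained prompt inherits any superpolynomial advantage that a trained quantum circuit has. Analogue hardware is not essential, since a product formula \cite{Lloyd96} approximates $U$ by polynomially many repetitions of one untrained layer of gates.

The results also show that Haar randomness can be a misleading model of an untrained system. Under the Haar measure, concentration is strong enough to survive a union bound over all small classical controllers \cite{BMW}. An Ising reservoir contains only $\mathcal{O}(N^2)$ random numbers, and among its exponentially many inputs are some that fit those numbers exceptionally well. Indeed, the proof relies on the disorder, which is what lets the spectators address each active qubit separately and lets the mediated interactions span all couplings.

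The theorems concern expressivity, and have several restrictions. The exponent $c$ is small, the evolution is noiseless, and the couplings are all-to-all and known. The prompts are highly atypical inputs, and we make no claim that gradient descent finds them, or that training a readout alone gives an advantage. The field must grow as a power of $N$ relative to a single coupling, so the constant fields common in numerical studies are not covered. Finally, for mean zero we have not found the calibration string efficiently. Stable local optima of the Sherrington--Kirkpatrick model appear to be hard to find \cite{HS}, but a quiet configuration need not be a local optimum, and we leave open whether one can be found in polynomial time.

\begin{thebibliography}{99}
\bibitem{FN} K. Fujii and K. Nakajima, Phys. Rev. Applied \textbf{8}, 024030 (2017).
\bibitem{Mujal} P. Mujal \textit{et al.}, Adv. Quantum Technol. \textbf{4}, 2100027 (2021).
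\bibitem{Wilson} C. M. Wilson \textit{et al.}, \textit{Quantum kitchen sinks}, arXiv:1806.08321.
\bibitem{Herbert} S. Herbert, \textit{Computational reach of machine learning models is independent of untrained quantum resources}, arXiv:2309.13967.
\bibitem{GFE} D. Gross, S. T. Flammia and J. Eisert, Phys. Rev. Lett. \textbf{102}, 190501 (2009).
\bibitem{BMW} M. J. Bremner, C. Mora and A. Winter, Phys. Rev. Lett. \textbf{102}, 190502 (2009).
\bibitem{VC} K. G. H. Vollbrecht and J. I. Cirac, Phys. Rev. Lett. \textbf{100}, 010501 (2008).
\bibitem{NW} D. Nagaj and P. Wocjan, Phys. Rev. A \textbf{78}, 032311 (2008).
\bibitem{Impurity} S. Arunachalam, S. Bravyi, A. Chowdhury, A. Dutt, A. Gheorghiu and Z. Li, \textit{Quantum impurity models: easy at equilibrium, universal in motion}, arXiv:2610.02130.
\bibitem{Zheng} Y. Zheng, J. Leng, Y. Liu and X. Wu, \textit{On the computational complexity of Schr\"odinger operators}, arXiv:2411.05120.
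\bibitem{Werner} M. Werner, \textit{Polynomial equivalence of the global transverse-field Ising model and the gate model of quantum computation}, arXiv:2607.01227.
\bibitem{Xia} W. Xia, S. Cao, X. Qiu and X. Li, \textit{Quantum magic and non-commutativity as computational resources in quantum reservoir computing}, arXiv:2607.12035.
\bibitem{Lloyd95} S. Lloyd, Phys. Rev. Lett. \textbf{75}, 346 (1995).
\bibitem{Dodd} J. L. Dodd, M. A. Nielsen, M. J. Bremner and R. T. Thew, Phys. Rev. A \textbf{65}, 040301 (2002).
\bibitem{Ascoli} R. Ascoli, B. Frederickson, S. Frederickson, C. McFarland and L. Post, \textit{Almost all graphs are vertex-minor universal}, arXiv:2602.09049.
\bibitem{Quek} Y. Quek, \textit{Quantum advantage from random geometrically-two-local Hamiltonian dynamics}, arXiv:2510.06321.
\bibitem{Elsayed} G. F. Elsayed, I. Goodfellow and J. Sohl-Dickstein, \textit{Adversarial reprogramming of neural networks}, ICLR (2019).
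\bibitem{Englert} M. Englert and R. Lazi\'c, \textit{Adversarial reprogramming revisited}, NeurIPS (2022).
\bibitem{Vershynin} R. Vershynin, \textit{High-Dimensional Probability} (Cambridge University Press, 2018), Section 4.4.
\bibitem{Esseen} C.-G. Esseen, Z. Wahrscheinlichkeitstheorie verw. Geb. \textbf{9}, 290 (1968).
\bibitem{BF} J. Beck and T. Fiala, Discrete Appl. Math. \textbf{3}, 1 (1981).
\bibitem{RG} T. Rudolph and L. Grover, \textit{A 2 rebit gate universal for quantum computing}, arXiv:quant-ph/0210187.
\bibitem{CMP} T. S. Cubitt, A. Montanaro and S. Piddock, Proc. Natl. Acad. Sci. USA \textbf{115}, 9497 (2018).
\bibitem{Feynman} R. P. Feynman, Found. Phys. \textbf{16}, 507 (1986).
\bibitem{Nagaj} D. Nagaj, J. Math. Phys. \textbf{51}, 062201 (2010).
\bibitem{Peres} A. Peres, Phys. Rev. A \textbf{32}, 3266 (1985).
\bibitem{OT} R. Oliveira and B. M. Terhal, Quantum Inf. Comput. \textbf{8}, 900 (2008).
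\bibitem{MSS} D. Minzer, A. Sah and M. Sawhney, \textit{On perfectly friendly bisections of random graphs}, arXiv:2305.03543.
\bibitem{Talagrand} M. Talagrand, Random Struct. Algorithms \textbf{15}, 436 (1999).
\bibitem{Lloyd96} S. Lloyd, Science \textbf{273}, 1073 (1996).
\bibitem{HS} B. Huang and M. Sellke, \textit{Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427.
\end{thebibliography}

\end{document}
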